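# One Sketch or Many: A Direct-Sum Theorem for Per-item Estimation on Long Streams, and Its Failure on Shorter Ones

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

SketchPolymer and many other sketches keep the statistics of all items in one shared memory. We ask when this can take less space than one sketch per item. Consider a table of $n$ slots in which items with at most $N$ values are opened, interleaved arbitrarily, and closed. For every estimation task, we prove that a shared sketch that is correct on all streams of up to $2nN^n$ operations needs $n(s-1)$ bits. Here $s$ is the least expected memory for a single item at the same error probability. For large $n$, pooling private sketches matches this bound up to $O(\log(s+2))$ bits per slot and a vanishing extra error. Both bounds extend to skewed streams.

Exponential stream length is necessary. For every $2\le g\le n$, we construct an artificial task with $N=n^{O(g\log g)}$ for which $O(ns/g)$ bits suffice, at constant error, on all streams of up to $2^{n/g}$ operations. The same bound holds on all streams that never close an item. In particular, $n$ arbitrarily interleaved items can cost only a constant times as much as one.

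Throughout, streams are fixed in advance, randomness is public, updates carry per-item sequence numbers, and only memory is counted.

**KEYWORDS:** Per-item estimation, Data stream, Sketch, Direct sum, Tail quantile

## 1 INTRODUCTION

### 1.1 Background and Motivation

A monitor often needs a statistic for each user or flow separately. SketchPolymer [1] estimates per-item tail quantiles by hashing all items into common arrays, as earlier sketches do for frequencies [2, 3]. These designs rest on the expectation that mixing items in one memory is cheaper than summarizing each item alone. The question arises in two settings.

**Case 1: A long-running table.** Flows start and finish indefinitely, and a finished flow gives up its slot.

**Case 2: One measurement period.** A fixed set of items sends values in an unknown order, and no slot is reused.

Some savings are evident in both cases. Infrequent items need less space, and a randomized summary that is occasionally large can borrow space from the others. However, these savings are already obtained by storing private sketches of variable length side by side. Whether mixing can save anything more is the *direct-sum question* for streaming memory.

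Tight answers are known for particular tasks, such as approximate counting [4, 5]. The general theorem of Rao and Sinha [6] assumes independent inputs and loses a factor equal to the length of an item. The difficulty is forgetting. The share of the memory that concerns one item can be compressed at a single moment, but compressing it after every update leaves descriptions that accumulate.

### 1.2 Our Proposed Solution

We show that the answer depends on how long the stream may be. On exponentially long streams, every shared sketch can be turned into a private sketch at a loss of one bit per item. On shorter streams, sharing can save an unbounded factor, even against the worst interleaving.

**Key Technique I: Nested Replay.** Between two values of one item, we fill the rest of the table with fresh random items, arranged recursively in the same way. Their randomness occupies a provable part of the memory. A private sketch only has to name the resulting memory state in a public list, and the length of that name is governed by the remaining part. Each name replaces the previous one, so nothing accumulates.

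**Key Technique II: Walk Sharing.** We design a task in which an item must follow a walk on a large graph. A private sketch has to remember its position, whereas $g$ items can follow the same walk and store one position. An item that pauses falls off the common walk. We show that, at a randomly chosen time scale, few of its updates lie near a pause.

### 1.3 Key Contributions

- We prove a direct-sum theorem for every task, with worst-case inputs and no loss in error probability, on streams of up to $2nN^n$ operations (Theorem 1). Pooling matches it up to lower-order terms for large tables (Theorem 2).
- We prove that no such theorem holds for streams of length $2^{o(n)}$, or for streams without slot reuse, even up to a constant factor (Theorem 3). Our shared sketch tolerates every interleaving and arbitrary data in the other items.
- As an illustration, we determine the memory needed to return the exact logarithmic bucket of each item's tail quantile in a large, long-running table (Theorem 4).

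## 2 PROBLEM STATEMENT AND RELATED WORK

### 2.1 Problem Statement

Logarithms are base 2, and $[k]=\{1,\dots,k\}$. Table 1 lists the main symbols.

**Table 1: Main symbols.**

| Notation | Meaning |
|---|---|
| $n$ | Number of slots, and capacity of the table |
| $N$ | Largest frequency of an item, $N\ge2$ |
| $\omega(t)$ | Load of an item with $t$ values |
| $R$ | Public random string |
| $S$ | Bits used by a shared sketch |
| $s_\delta,\ \rho_\delta$ | Private cost and private rate at error $\delta$ |

**Definition 1. Task.** A task has a finite alphabet $\Sigma$ with $|\Sigma|\ge2$ and a finite set of answers. It assigns a nonempty set of acceptable answers to each sequence $x$ of $1$ to $N$ values from $\Sigma$.

This covers tail quantiles with any notion of rank or value error. A task may accept every answer for infrequent items.

**Definition 2. Stream.** There are $n$ slots, initially empty. The operation $\mathrm{Insert}(e,t,\sigma)$ gives the item in slot $e$ its $t$-th value $\sigma$. The case $t=1$ opens a new item in an empty slot. The operation $\mathrm{Close}(e)$ empties slot $e$, and does nothing if it is already empty. An open item with $t$ values has load $\omega(t)$, where $\omega$ is a fixed nondecreasing function into the positive integers. The total load never exceeds $n$.

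*Unit loads* means $\omega\equiv1$. The choice $\omega(t)=\lceil t/f\rceil$ describes skewed streams, which may have many items of frequency at most $f$ or fewer items of higher frequency.

**Definition 3. Shared Sketch.** A shared sketch keeps $S$ bits between operations, and may use $R$ and fresh coins. It has error $\delta$ if, for each fixed stream and each open item, a query giving the item's slot and frequency receives an acceptable answer with probability at least $1-\delta$.

**Definition 4. Private Sketch.** A private sketch processes one item and keeps a binary string of variable length, initially empty. Each new string is a function of $R$, the previous string, the new value and its sequence number. The sketch has error $\delta$ if, for every $x$, it answers acceptably from $R$, $|x|$ and its current string $m(x)$ with probability at least $1-\delta$. Over such sketches, define

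$$s_\delta=\inf\ \max_x \mathbb E|m(x)|,$$

$$\rho_\delta=\inf\{\rho\ge0:\text{ some sketch has }\mathbb E|m(x)|\le1+\rho\,\omega(|x|)\text{ for all }x\}.$$

For unit loads, $\rho_\delta=\max(s_\delta-1,0)$. Supplying slots and sequence numbers only strengthens the lower bounds. An implementation without them also needs a dictionary and a counter per slot.

### 2.2 Related Work

#### 2.2.1 Quantile Estimation.

KLL [7] and the sketch of Gupta, Singhal and Wu [8] control rank error for one stream. DDSketch [9] controls value error through logarithmic buckets. SQUAD [10] gives per-item rank guarantees for heavy hitters, and SketchPolymer [1] places logarithmic buckets in shared counters. These works give algorithms for specific guarantees, whereas we compare the best shared and private sketches for an arbitrary guarantee.

#### 2.2.2 Direct Sums for Memory.

The closest earlier result is due to Rao and Sinha [6]. Suppose inputs are independent and one stream of length $N$ needs average memory $M=\Omega(N)$. They show that $n$ parallel streams then need $\Omega(nM/N)$. Our model has worst-case inputs, arbitrary interleaving and slot reuse, so Theorem 1 is not an improvement within their model.

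Task-specific direct sums are known for the coin problem [11] and for approximate counting [4, 5]. Direct sums fail for branching programs that may reread their input [12].

#### 2.2.3 Tools.

Compressing one message to its information content is the standard route to one-way direct sums [13]. We use the Poisson form of this compression [14, 15]. Long auxiliary streams also appear in the reduction from turnstile algorithms to linear sketches [16].

Sharing one seed among many instances goes back to Feder et al. [17]. Our tokens adapt garbled tables [18] and bounded-storage encryption [19]. Lemma 4 is a discrete form of the principle that porous sets lose dimension [20], and our regrouping rule resembles generational garbage collection.

## 3 ALGORITHMS

We first describe pooling and the reduction from shared to private sketches. We then define the task that separates them on shorter streams, and give its shared sketch.

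### 3.1 Baseline Solution

The baseline runs an independent private sketch in each slot and stores the tuple of their strings under a common length limit. If an insertion would exceed the limit, the item being updated is *dropped*. Its string is erased, and a flag marks the slot until the item is closed.

### 3.2 Idea of Nested Replay

Fix a shared sketch and a distribution $\mu$ on value sequences, to be chosen in Appendix A.1. Algorithm 1 defines a random stream $Z_j$ that uses slots $1,\dots,j$ and adds load at most $j$.

**Algorithm 1: The Replay $Z_j$**

1. If $j<\omega(N)$, stop.
2. Draw $x\sim\mu$.
3. For $t=1,\dots,|x|$:
   - (a) close slots $1,\dots,j-1$, then perform $\mathrm{Insert}(j,t,x_t)$;
   - (b) run a fresh copy of $Z_{j-\omega(t)}$.

Algorithm 2 turns this stream into a private sketch. Its public randomness includes a starting memory state of the shared sketch. For each $t$, it also includes an independent list of memory states, supplied by Lemma 1.

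**Algorithm 2: Private Insertion of the Value $x_t$**

1. Use the stored index to read a state from list $t-1$. For $t=1$, use the starting state.
2. Apply step 3(a) of Algorithm 1 to that state.
3. Compute the distribution of the state that step 3(b) would now produce.
4. Use Lemma 1 to select an entry of list $t$ with this distribution, and store only its index.

A query is answered by querying slot $j$ in the indexed state.

**A running example:** Take $n=2$ and unit loads. The stream $Z_2$ runs a fresh item in slot 1 after each value of the item in slot 2. Given the memory before the last run, the final memory has at least $s_\delta-1$ bits of entropy. Otherwise slot 1 would yield a private sketch that is too small. The final memory must also carry $s_\delta-1$ bits of information about that earlier memory, or Algorithm 2 would be too small for slot 2. The two quantities add.

### 3.3 The Walk Task

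**Parameters:** Given $2\le g\le n$, put

$$K=33g,\qquad W=400(2K+3),\qquad J=\lceil 800W\ln(n+1)\rceil,\qquad T=W^J,$$

$$A=T^{16},\qquad \Lambda=T^{12},\qquad |V|=T^{96g},\qquad B=\log|V|.$$

Here $V$ is a set of *vertices* and $[A]$ is a set of *challenges*. Fix the function $h:V\times[A]^g\to V$ given by Lemma 2.

**States:** Every state has a *count* $c\in\{0,\dots,T\}$ and is either *home* or *walking*. A walking state also has a triple $(u,v,a)$, where $0\le u\le2K+1$, $v\in V$ and $a\in[A]\cup\{\bot\}$. It is *mature* if $u=2K+1$. The start state $q_0$ is home with count 0.

**Edges:** In round $t\le T$, with challenge $a_t$, the following edges are available. Write $u^+=\min(u+1,2K+1)$.

- **Rest:** from any state to home.
- **Enter:** from home to any walking state with $u=0$.
- **Wait:** from $(u,v,a)$ to $(u,v,a)$.
- **Pick:** from $(u,v,\bot)$ to $(u^+,v,a_t)$.
- **Step:** from $(u,v,a)$ with $a\ne\bot$ to $(u^+,h(v,b),\bot)$, for any $b\in[A]^g$ having $a$ as an entry.

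These edges increase the count by one, up to $T$, if their source is mature. Otherwise they preserve it. Round $T+1$ has an edge to $q_0$ from every state with count at least $T/2$, and no other edges.

A *play* is a path $q_0,q_1,\dots,q_{T+1}$ through the rounds. A play always exists: enter, alternate picks and steps until mature, then wait.

**Values and Answers:** An item has $N=2T+2$ values, two per round. The first value of round $t$ supplies $a_t$ and a table of *pads* $\alpha_t(q,q',z)\in\mathbb Z_\Lambda$, indexed by two states and by $z\in\mathbb Z_\Lambda$. The second supplies a table $\beta_t(q,q')\in\mathbb Z_\Lambda$. A path carries the *tokens*

$$z_0=0,\qquad z_t=\beta_t(q_{t-1},q_t)-\alpha_t(q_{t-1},q_t,z_{t-1}).$$

An answer is acceptable if it is the parity of $z_{T+1}$ for some play. Every answer is acceptable before the last value arrives.

### 3.4 The Shared Sketch for the Walk Task

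**Groups:** Items are placed in groups. Each group has a rank and $g$ seats, and a seat is never reassigned. A new item joins the unfilled group of rank 0, which is created if necessary.

Once a group has filled, it is dissolved as soon as at most $g/2$ of its members are open. Those members move, one at a time, to the unfilled group of the next rank.

**Frames:** Using $R$, choose independent uniform $j\in\{0,\dots,J-1\}$ and $\xi\in\{0,\dots,T-1\}$. Each group stamps the rounds $t\le T$ begun by its members with the consecutive times $\xi,\xi+1,\dots$. *Frame* $m$ is the interval $[mW^j,(m+1)W^j)$. The group's current frame is that of its latest stamp.

Frame $m$ has a vertex $v_m$, and the group's first vertex is arbitrary.

- In an odd frame, the group builds $b_m\in[A]^g$. The entry for a seat is the challenge of its member's first round in that frame, or 1 if there is none. Then $v_{m+1}=h(v_m,b_m)$.
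- In an even frame, $v_{m+1}=v_m$.

The group stores only its rank, its occupancy, its clock, its current tuple and its three latest vertices.

**Item Data Structure:** An item holds a home state with its token, and possibly a walking state of the same count with its token. It records the frame of its latest round but no vertex. Its walking state has that frame's vertex. The challenge of this state is the item's entry of the tuple if the frame is odd, and $\bot$ if it is even. On changing groups, the item discards its walking state.

**Item Operation:** Consider a round $t\le T$ that begins in frame $m$. At its first value, choose the *main edge* as follows.

1. If the item has a walking state from frame $m$, use Wait.
2. If it has one from frame $m-1$, use Pick when $m$ is odd, and Step with $b_{m-1}$ when $m$ is even.
3. Otherwise use Enter from its home state. The target has vertex $v_m$, and has challenge $a_t$ if $m$ is odd and $\bot$ if $m$ is even.

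The item saves the pads of three edges: the main edge, Rest from the source of the main edge, and Rest from its home state. It records these edges with their vertices omitted.

The second value is *on time* if the item has not changed groups and the current frame is at most $m+1$. In that case the omitted vertices are still stored, and the first two edges give the new walking and home tokens. Otherwise the item uses the third edge, which involves no vertex, and keeps no walking state.

In round $T+1$, the item follows the edge from its home state to $q_0$ if this edge exists, and stores the parity of the final token.

## 4 MATHEMATICAL ANALYSIS

This section states the results. Their proofs are in Appendix A.

### 4.1 Long Streams

**Theorem 1.** *Fix any task, any load function and $k\le n$. A shared sketch with error $\delta$ on all streams of at most $2kN^k$ operations satisfies*

$$S\ge\rho_\delta\,(k-\omega(N)+1).$$

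*In particular, for unit loads and $k=n$, it satisfies $S\ge n(s_\delta-1)$.*

*Proof.* See Appendix A.1. □

**Theorem 2.** *For any task, any load function and $n\ge4$, pooling gives a shared sketch for streams of unlimited length with*

$$S\le n\big(\rho_\delta+\log(\rho_\delta+4)+5\big)$$

*and error at most $\delta+N\exp\big(-n/(2N^2\log^2|\Sigma|)\big)$.*

*Proof.* See Appendix A.2. □

Thus a large, long-running table costs $\rho_\delta$ bits per unit of capacity, up to an additive $O(\log(\rho_\delta+2))$. The theorems leave room for mixing to help when an item costs only a few bits.

### 4.2 Shorter Streams

**Theorem 3.** *There is an absolute constant $C$ such that, for all $2\le g\le n$, the walk task has $N\le n^{Cg\log g}$ and private cost $s:=s_{1/3}\ge 3g\log n$. With unit loads, it has shared sketches of error $1/100$ that use*

*(a) at most $Csn/g$ bits on all streams without Close operations;*

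*(b) at most $Cs(n/g+\log L)$ bits on all streams of at most $L$ operations, for any given $L\le2^n$.*

*Proof.* See Appendix A.3. □

Taking $g=n$ in (a), $n$ interleaved items cost $O(s)$ bits in total.

For constant $g$, the frequency bound $N$ is polynomial in $n$. Part (b) then gives $O(ns/g)$ bits up to stream length $2^{n/g}$, while Theorem 1 forces $n(s-1)$ bits at length $2^{O(n\log n)}$. Since $g$ is arbitrary, the length in Theorem 1 cannot be reduced to $2^{o(n)}$, even if a constant factor is lost.

### 4.3 Tail Quantiles

Let values be bucket numbers in $[U]$, where $U\ge2$, and let $1/2\le w<1$. As in [1], the $w$-quantile of $f$ values is the $(\lfloor w(f-1)\rfloor+1)$-th smallest. Consider the task of returning it exactly for every item whose frequency reaches a threshold $\mathcal T\le N$. Put

$$r=N-\lfloor w(N-1)\rfloor,\qquad \Phi=\max_{t\le N}\frac1{\omega(t)}\log\binom{\min(t,r)+U}{U}.$$

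**Theorem 4.** *For an absolute constant $c>0$ and every threshold $\mathcal T\le N$, this task has $c\Phi-2\le\rho_{1/3}\le\rho_0\le\Phi$.*

*Proof.* See Appendix A.4. □

The proof is a standard two-party argument. Combined with Theorems 1 and 2, it shows that the optimal long-running table uses $\Theta(n\Phi)$ bits when $n$ is large and $\Phi$ exceeds a sufficiently large constant. For this worst-case guarantee, neither shared counters nor the filtering of infrequent items saves more than a constant factor over keeping each item's largest buckets.

## 5 CONCLUSION

A table that must work on exponentially long streams cannot substantially improve on pooled private sketches, whatever it estimates. On shorter streams, one sketch can be smaller by an unbounded factor. The separating task is artificial, and its values are very large tables.

Without slot reuse, our separation is a factor of $\Omega(\log N/(\log\log N)^2)$. We do not know whether the saving in that model is always at most polylogarithmic in $N$.

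## A PROOFS IN SECTION 4

We write $H$, $I$ and $\mathrm{KL}$ for entropy, mutual information and relative entropy. Encoding the length of a random binary string $M$ in unary gives

$$H(M)\le2\,\mathbb E|M|+1.\tag{1}$$

### A.1 Proof of Theorem 1

The following lemma is from [14, 15]. We include its short proof.

**Lemma 1.** *Let $\nu$ be a distribution of full support on a finite set. There is a random list $y_1,y_2,\dots$, with auxiliary randomness, from which one can select for any distribution $p$ an index $i_p$ such that $y_{i_p}\sim p$ and $\mathbb E\log i_p\le\mathrm{KL}(p\|\nu)+1$.*

*Proof.* For each $y$, take an independent Poisson process of rate $\nu(y)$, with first arrival $\vartheta_y$. List the labels of all arrivals in time order. Select the first arrival of the label that minimizes $\vartheta_y\nu(y)/p(y)$.

These quantities are independent exponentials of rates $p(y)$. Hence the selected label has law $p$, and the minimum $\zeta$ is an independent exponential of mean 1.

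Given the label $y$ and the value $\zeta$, the selected arrival occurs at time $\zeta p(y)/\nu(y)$. Each other process is conditioned only to be empty on an initial interval, and the rates sum to at most 1. Thus $\mathbb E[i_p\mid y]\le1+p(y)/\nu(y)$. Two applications of Jensen's inequality give

$$\mathbb E\log i_p\le\mathrm{KL}(p\|\nu)+\mathbb E_{y\sim p}\log\Big(1+\frac{\nu(y)}{p(y)}\Big)\le\mathrm{KL}(p\|\nu)+1.\qquad\square$$

An index $i$ is stored in $\lfloor\log i\rfloor$ bits by omitting its leading 1.

**The hard distribution.** Put $\rho=\rho_\delta$, and assume $\rho>0$, since otherwise there is nothing to prove. The finite cost vectors $(\mathbb E|m(x)|)_x$ of private sketches with error $\delta$ form a convex set, because sketches can be mixed using public randomness. By the definition of $\rho$, this set is disjoint from the open convex set

$$\{c:\ c_x<1+\rho\,\omega(|x|)\text{ for all }x\}.$$

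The latter set is unbounded below in each coordinate, so a separating hyperplane has nonnegative coefficients. Normalizing them gives a distribution $\mu$ such that every private sketch with error $\delta$ and finite costs satisfies

$$\mathbb E_{x\sim\mu}\mathbb E|m(x)|\ge1+\rho\,\mathbb E_{x\sim\mu}\,\omega(|x|).\tag{2}$$

Use this $\mu$ in Algorithm 1.

**The induction.** Let $\ell_0=0$ and $\ell_j=N(j+\ell_{j-1})$. Then $Z_j$ has at most $\ell_j\le2jN^j$ operations, whatever sequences are drawn.

Call a stream $\pi$ *$j$-free* if $|\pi|+\ell_j\le\ell_k$ and, at its end, slots $1,\dots,j$ are empty and the load is at most $n-j$. If $Z_j$ follows such a stream, then the stream up to the $t$-th execution of step 3(a) is $(j-\omega(t))$-free. This holds for every $x$, including sequences outside the support of $\mu$. So the guarantee of the shared sketch applies to every stream used below.

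Let $\pi$ be $j$-free. Write $M_0$ for the memory after $\pi$, and $M^+$ for the memory after $\pi Z_j$. We prove by induction on $j$ that

$$H(M^+\mid R,M_0)\ge\rho\,(j-\omega(N)+1).\tag{3}$$

For $j<\omega(N)$, the right side is nonpositive. Otherwise, let $\tau=|x|$ and $Y=(R,M_0)$, and let $M^-$ be the memory just before the last execution of step 3(b). Then

$$H(M^+\mid Y)\ge I(M^-;M^+\mid Y,\tau)+H(M^+\mid Y,\tau,M^-).\tag{4}$$

Given $R$, $\tau$ and $M^-$, the law of $M^+$ does not depend on the rest of the past. Denote this law by $\kappa_{R,\tau}(M^-)$.

*The second term of (4).* Condition on the stream $\pi'$ that precedes the last step 3(b). This stream determines $\tau$, is independent of the sketch's randomness, and is $(j-\omega(\tau))$-free. Applying the induction hypothesis to each $\pi'$ gives

$$H(M^+\mid Y,\tau,M^-)\ge\rho\,\big(j-\mathbb E\,\omega(\tau)-\omega(N)+1\big).\tag{5}$$

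*The first term of (4).* Let $\nu_{Y,t}$ be the law of $M^+$ given $Y$ and $\tau=t$, chosen arbitrarily if $\mathbb P(\tau=t)=0$. Fix $0<\eta<1$. Run Algorithm 2 with $Y$ public and $M_0$ as its starting state. Generate list $t$ from the reference distribution

$$(1-\eta)\nu_{Y,t}+\eta\cdot\mathrm{Uniform}.$$

The coins needed at each insertion come from a fresh part of the public string.

For every input $x$, the successive indexed states have exactly the same joint law with $Y$ as in a real execution of step 3 on $x$. The resulting private sketch therefore has error $\delta$. Its costs are finite because the reference distributions have a uniform component.

By Lemma 1, its cost averaged over $x\sim\mu$ is at most

$$1+\log\frac1{1-\eta}+\mathbb E\,\mathrm{KL}\big(\kappa_{R,\tau}(M^-)\,\|\,\nu_{Y,\tau}\big)
=1+\log\frac1{1-\eta}+I(M^-;M^+\mid Y,\tau).$$

Comparing with (2) and letting $\eta\to0$ gives $I(M^-;M^+\mid Y,\tau)\ge\rho\,\mathbb E\,\omega(\tau)$. Adding (5) proves (3).

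Finally, apply (3) to the empty stream with $j=k$. Its left side is at most $S$. □

### A.2 Proof of Theorem 2

Put $\rho=\rho_\delta$. Take a private sketch of error $\delta$ with $\mathbb E|m(x)|\le1+(\rho+\frac12)\omega(|x|)$.

For fixed randomness and fixed $t$, at most $|\Sigma|^t$ strings are reachable. Rename them, in order of length, by the shortest binary strings. No string becomes longer, and all now have length at most $b=N\log|\Sigma|$.

Use the length limit $\Gamma=\lceil n(\rho+2)\rceil$. There are at most $2^\Gamma\binom{\Gamma+n}{n}$ tuples within this limit. Including the $n$ flags and rounding, the memory is at most

$$\Gamma+n\log\big(e(\rho+4)\big)+n+1\le n\big(\rho+\log(\rho+4)+5\big).$$

Compare with an ideal execution that drops nothing. At any fixed time, its total length is a sum of at most $n$ independent variables in $[0,b]$, with mean at most $n(\rho+\frac32)$. By Hoeffding's inequality, it exceeds $\Gamma$ with probability at most $e^{-n/(2b^2)}$.

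Dropping items only decreases the total length. So an item is dropped only if the ideal execution exceeds $\Gamma$ at one of that item's at most $N$ insertions. A union bound completes the proof. □

### A.3 Proof of Theorem 3

Our parameters give $\log T=\Theta(g\log g\log n)$, which yields the bound on $N$. They also give $T\ge\max(2^{10},n,K)$, and $\Lambda$ is even. We prove that $s_{1/3}\ge B/32=3g\log T$, and then that the shared sketch uses $O(B)$ bits per group and $O(B/g)$ bits per slot.

**The graph.** Say that a challenge $a$ *leads from $v$ into* $G\subseteq V$ if $h(v,b)\in G$ for some $b$ having $a$ as an entry. Let $\mathrm{Pre}(G)$ be the set of vertices from which at least $T^2$ challenges lead into $G$.

**Lemma 2.** *There is a function $h$ such that $|\mathrm{Pre}(G)|\le|G|/T$ whenever $|G|\le|V|^{1/3}$.*

*Proof.* Choose $h$ uniformly at random. A vertex in $\mathrm{Pre}(G)$ has at least $T^2/g\ge4T$ tuples mapped into $G$.

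Fix $1\le\gamma\le|V|^{1/3}$ and put $d=\lfloor\gamma/T\rfloor+1$, so that $\gamma<Td$. Since $A^g=|V|^{1/6}$, the probability that some set of size $\gamma$ has $d$ such vertices is at most

$$|V|^{\gamma+d}\Big(\frac{A^g\gamma}{|V|}\Big)^{4Td}\le|V|^{(T+1)d-2Td}\le|V|^{-1}.$$

The sum over $\gamma$ is less than 1. □

**The input distribution.** Set $y_0(q_0)=0$. Choose all other labels $y_t(q)\in\mathbb Z_\Lambda$, all challenges and all pads independently and uniformly. On each edge of round $t$, set

$$\beta_t(q,q')=y_t(q')+\alpha_t(q,q',y_{t-1}(q)),$$

and set the other entries to 0. Every play then carries the tokens $y_t(q_t)$. The only acceptable answer is the parity of $y_{T+1}(q_0)$.

Suppose that a private sketch has error $1/3$ and expected length at most $B/32$ on every input. Let $M_t'$ and $M_t$ be its strings after the first and second values of round $t$. By (1), both have entropy at most $T^2$.

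**Lemma 3.** *There are sets of states $\mathcal D_t$, determined by $(R,M_t)$ and of size at most $T^{10}$, with the following property. With probability at least $0.3$, some play has $q_t\in\mathcal D_t$ for all $0\le t\le T$.*

*Proof.* Put $\theta=T^{-6}$ and

$$\mathcal K_t=\{(q,z):\ \mathbb P(y_t(q)=z\mid R,M_t)\ge\theta\}.$$

Take $\mathcal K_t$ to be empty on memory strings of probability zero. Call $q$ *known at time $t$* if $(q,y_t(q))\in\mathcal K_t$. Only $q_0$ is known at time 0.

*Few pairs are listed.* For a distribution $p$ on $\mathbb Z_\Lambda$,

$$\mathrm{KL}(p\|\mathrm{Uniform})=\sum_z\big[p(z)\log(p(z)\Lambda)-(p(z)-1/\Lambda)\log e\big].$$

Every term is nonnegative, and a term with $p(z)\ge\theta$ is at least $\theta$. For $t\ge1$, the labels $y_t(q)$ are independent and uniform, so

$$\theta\,\mathbb E|\mathcal K_t|\le\sum_qI(y_t(q);M_t\mid R)\le H(M_t)\le T^2.$$

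By Markov's inequality, $\mathbb P(|\mathcal K_t|>T^{10})\le T^{-2}$.

*Pads of unknown states are nearly uniform.* Fix a round $t$, and condition on $(R,M_{t-1},a_t)$. Call a cell $(q,q',z)$ of $\alpha_t$ *exposed* if $(q,z)\in\mathcal K_{t-1}$, and *hidden* otherwise. Write $\alpha_{\rm ex}$ for the contents of the exposed cells. Let $\mathcal S$ be the set of hidden cells with $z=y_{t-1}(q)$.

Under this conditioning, $y_{t-1}$ is independent of $(\alpha_t,M_t')$, and each hidden cell lies in $\mathcal S$ with probability less than $\theta$. Order the hidden cells. Their contents are independent, so for each fixed $\mathcal S$ the chain rule gives

$$I(\alpha_{\mathcal S};M_t'\mid\alpha_{\rm ex})\le\sum_{c\in\mathcal S}I(\alpha_c;M_t'\mid\alpha_{\rm ex},\text{ all hidden cells before }c).$$

The same sum over all hidden cells is at most the entropy of $M_t'$ under the conditioning. Now average over $y_{t-1}$ and over the conditioning. With $\mathcal V=(R,M_{t-1},a_t,y_{t-1},\alpha_{\rm ex})$, we get

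$$I(\alpha_{\mathcal S};M_t'\mid\mathcal V)\le\theta T^2=T^{-4}.$$

Define the *ideal round* by replacing $\alpha_{\mathcal S}$ with fresh uniform values when computing $\beta_t$. By Pinsker's and Jensen's inequalities, this changes the joint law of $(\mathcal V,M_t',y_t,\beta_t,M_t)$ by at most $T^{-2}$ in total variation.

*Knowledge follows edges.* Let $\Gamma_t$ be the set of targets of round-$t$ edges whose sources are known at time $t-1$. In the ideal round, every other edge has its own fresh uniform pad. Given $(\mathcal V,M_t')$, the labels $y_t(q')$ for $q'\notin\Gamma_t$ are therefore uniform and independent of $M_t$.

Consider the event that $|\mathcal K_t|\le T^{10}$ and some state outside $\Gamma_t$ is known at time $t$. It has probability at most $T^{10}/\Lambda=T^{-2}$ in the ideal round, and hence at most $2T^{-2}$ in the real one. So, except with probability $3/T$, every $1\le t\le T$ satisfies two conditions: $|\mathcal K_t|\le T^{10}$, and every known state has a known predecessor.

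*The last round.* Let $p$ be the probability that a state of count at least $T/2$ is known at time $T$. If there is no such state, the answer in the ideal round $T+1$ is correct with probability $1/2$. Hence

$$\tfrac23\le\tfrac12+\tfrac p2+T^{-2}.$$

Let $\mathcal D_t$ consist of the states occurring in $\mathcal K_t$ if $|\mathcal K_t|\le T^{10}$, and let it be empty otherwise. Following known predecessors backwards gives the required play with probability at least $\frac13-2T^{-2}-3/T\ge0.3$. □

**The private lower bound.** Fix $R$. For $t\in[T]$, let $G_t^0$ contain every vertex that occurs in $\mathcal D_t$ for some memory string of length at most $B/4$. Then

$$|G_t^0|\le2|V|^{1/4}T^{10}\le|V|^{1/3}.$$

Define $G_t^i=\mathrm{Pre}(G_t^{i-1})$. By Lemma 2, $|G_t^K|\le T^{32g-33g}<1$, so $G_t^K$ is empty. These sets do not depend on the input.

A *surprise* occurs if, for some $t,t'\in[T]$ and $i\in[K]$, the challenge $a_{t'}$ leads into $G_t^{i-1}$ from a vertex that occurs in $\mathcal D_{t'-1}$ but lies outside $G_t^i$. The challenge $a_{t'}$ is independent of $\mathcal D_{t'-1}$. Fewer than $T^2$ challenges work for each such vertex. A surprise therefore has probability at most

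$$T^2K\cdot T^{10}\cdot T^2/A\le1/T.$$

Suppose the play of Lemma 3 exists and there is no surprise. This has probability at least $0.29$. Consider a time $t\le T$ at which $q_t$ is mature.

Since its last Enter, the play has made at least $2K+1$ moves that alternate between Pick and Step. These include $K$ consecutive pairs, each a Pick followed by a Step, that end at the vertex $v^0$ of $q_t$. Let the $i$-th last pair start at $v^i$, with its Pick in round $t_i$. Then $v^i$ occurs in $\mathcal D_{t_i-1}$, and $a_{t_i}$ leads from $v^i$ into $\{v^{i-1}\}$.

If $|M_t|\le B/4$, then $v^0\in G_t^0$. The absence of a surprise then gives $v^i\in G_t^i$ successively for $i=1,\dots,K$, which is impossible. Thus $|M_t|>B/4$ whenever $q_t$ is mature.

Every play is mature at $T/2$ or more times. Consequently,

$$\frac1T\sum_{t=1}^T\mathbb E|M_t|\ge0.29\cdot\frac B8>\frac B{32},$$

contradicting our assumption. Hence $s_{1/3}\ge B/32$.

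**Memory of the shared sketch.** A dissolved group received $g$ members and passes on at most $g/2$. Each rank therefore receives at most half as many items as the rank below it. In case (b), at most $\log L+1\le n+1$ ranks are used.

Each filled group has more than $g/2$ open members, and each rank has at most one unfilled group. So there are at most $2n/g+\log L+1$ groups at any time. In case (a), nothing is dissolved and there are at most $\lceil n/g\rceil$ groups.

A group stores $3B+g\log A+O(\log T)=O(B)$ bits. An item stores its group, seat, frame number, tokens, pads and states without vertices, which take $O(\log T)=O(B/g)$ bits. Since $B\le32s$, both memory bounds follow.

**Correctness of the shared sketch.** Every token held by an item belongs to an actual path from $q_0$, whatever the tables contain. So the answer is acceptable if the item's count reaches $T/2$. The count never decreases. It increases in each round whose main edge has a mature source and whose second value is on time.

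Fix a completed item. Group membership depends only on the stream, and not on $j$ or $\xi$. The item begins rounds in $k\le n+1$ groups. Let $X_1,\dots,X_k$ be the sets of stamps of its rounds $t\le T$ in these groups. Then $\sum_i|X_i|=T$. A group has at most $g$ members in its lifetime, so $X_i\subseteq[0,(g+1)T)$.

A *block* is an interval $[mW^{j+1},(m+1)W^{j+1})$, which consists of $W$ frames. Call $x\in X_i$ *good* if both of the following hold:

- every frame of its block meets $X_i$;
- its frame is neither among the first $2K+2$ frames of the block nor the last one.

For a good $x$, the item begins rounds, within the same group, in the $2K+2$ preceding frames and in the following frame. All its second values from the earliest of these frames through round $x$ are therefore on time. It has a walking state after the earliest frame, and makes a Pick or Step in each of the next $2K+1$ frames. Hence round $x$ has a mature source and increases the count.

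**Lemma 4.** *The expected number of rounds that are not good is at most $T/200$.*

*Proof.* The shift $\xi$ makes the position of each round's frame within its block uniform. The second condition therefore fails with probability $(2K+3)/W=1/400$.

For the first condition, fix $\xi$ and one set $X=X_i$. Let $d(x)$ be the number of scales $j$ at which the block of $x$ has a frame missing $X$.

Take an aligned interval of length $T$ that meets $X$. Descend its $W$-ary tree of subintervals, choosing uniformly at each level among the children that meet $X$. This descent ends at a given $x$ in the interval with probability at least

$$T^{-1}\Big(\frac W{W-1}\Big)^{d(x)}\ge T^{-1}e^{d(x)/W}.$$

There are at most $g+1$ such intervals, so $\sum_{x\in X}e^{d(x)/W}\le(g+1)T$. By Jensen's inequality,

$$\sum_{x\in X}d(x)\le W|X|\ln\frac{(g+1)T}{|X|}.$$

Summing over the $k$ sets and using concavity gives at most $WT\ln((g+1)k)\le2WT\ln(n+1)$. Since $j$ is uniform among $J$ scales, the first condition fails for at most $2WT\ln(n+1)/J\le T/400$ rounds in expectation. □

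By Markov's inequality, at least $T/2$ rounds are good with probability at least $99/100$. This completes the proof of Theorem 3. □

### A.4 Proof of Theorem 4

**Upper bound.** The quantile of $f\le N$ values has rank $f-\lfloor w(f-1)\rfloor\le r$ from the top. It suffices to keep the multiset of the $\min(t,r)$ largest values after $t$ insertions. This takes at most $1+\log\binom{\min(t,r)+U}{U}$ bits, so $\rho_0\le\Phi$.

**Lower bound.** Fix $t$ and put $t'=\min(t,r-1)$. The assumptions on $w$ give $r\ge2$ and $2r-2\le N$.

After $t'$ values, we can ask for their $i$-th largest by appending $r-i$ copies of $U$ and then padding with 1's to length $N$. Represent the $t'$ values by the Young diagram in a $t'\times(U-1)$ rectangle that contains cell $(i,i')$ exactly when the $i$-th largest value exceeds $i'$. Every diagram in the rectangle arises in this way. Any chosen cell can be tested from the memory with error at most $1/3$.

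Let $p\le q$ be the side lengths of the rectangle, and transpose it if necessary so that it has $p$ rows. Put $m=\lceil p/2\rceil$ and $b=\lfloor\log((q+1)/m)\rfloor\ge1$. For $i\le m$, give row $i$ the length $(m-i)2^b+u_i$, where the $u_i$ are independent uniform $b$-bit integers. Leave the other rows empty.

Given the more significant bits of $u_i$, one cell test determines its next bit. Let $M$ be the memory after the $t'$ values. Fano's inequality and the chain rule give $H(M\mid R)\ge0.08\,mb$. On the other hand,

$$\log\binom{\min(t,r)+U}{U}\le\log\binom{2p+2q}{2p}\le2p\log\frac{2eq}{p}\le18\,mb.$$

If the private sketch satisfies $\mathbb E|m(x)|\le1+\rho\,\omega(|x|)$ for all $x$, then (1) gives $H(M)\le3+2\rho\,\omega(t)$. Combining these three inequalities and maximizing over $t$ yields $\rho\ge\Phi/450-2$. □
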